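# Functional Equivalence Is Stable, Uniformly in Width, Depth and Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when two large neural networks compute approximately the same function. The first network has $n$ neurons and arbitrary stable weights, perturbed by Gaussian noise of any fixed relative size. The second is any stable network with at most $n$ neurons, of any depth and wiring. For the standard smooth activations and Gaussian inputs of dimension proportional to $n$, we prove that close outputs force close weights and close hidden activations, after relabeling neurons and flipping signs. The required output accuracy is a constant, independent of $n$. For densely connected and residual networks it is also independent of the depth, and a single real output suffices. It follows that no change of architecture saves a constant fraction of the neurons, and that the metric entropy at constant accuracy is at least the number of weights. We also determine which exchanges of neurons between the layers of a random residual network approximately preserve its function.

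## 1 Introduction

Many parameter vectors give a neural network the same input-output map. Shen (2023) used this fact to divide covering number bounds by the factorials of the layer widths. That paper also described equivalences of residual layers, and left lower bounds and the effect of further symmetries open.

Whether redundancy can explain the behavior of large networks depends on a broader question. Generalization and optimization only see functions up to a fixed accuracy. At fixed accuracy, a large network could have many equivalent forms that are invisible to the exact theory, including forms with other depths and wirings. We show that a generic stable network has only the evident ones.

### 1.1 Related work

Exact identifiability of networks with smooth activations goes back to Sussmann (1992), Albertini and Sontag (1993) and Fefferman (1994). Vlačić and Bölcskei (2021) treat general wirings. Recent work covers ReLU networks (Grillo and Montúfar, 2026) and decoders (Konda, 2026).

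Close functions need not have close parameters (Berner et al., 2019; Petersen et al., 2021). Fiedler et al. (2021) stably recover the gradients of hidden neurons, which they call entangled weights, from Hessians of pyramidal networks. Their Hessian decomposition is the closest antecedent of our formula (3). Yamins and Nayebi (2026) derive alignment of individual neurons from affine alignment of adjacent layers. Barbier et al. (2025) use the replica method to predict when a Bayesian student of matching architecture specializes to a wide random teacher.

For ReLU networks, covering numbers have been bounded from both sides by Ou and Bölcskei (2024). Deng et al. (2026) find the sharp exponent for each fixed architecture as the accuracy tends to zero.

### 1.2 Our contributions

1. We prove that approximate functional equivalence implies approximate isomorphism of the weighted graphs (Theorem 1). We know of no earlier theorem in which the tolerance is independent of size and depth and the second network may have any wiring. The result is a smoothed analysis in the sense of Spielman and Teng (2004), so it applies near arbitrary stable weights, including trained ones.
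2. We give a sufficient condition that does not refer to layers or to randomness: the gradients of the forward and backward signals satisfy no sparse linear relations (Theorem 2).
3. We characterize the approximate symmetries that move neurons between layers of a residual network (Corollary 1), and obtain a lower bound on covering numbers at constant accuracy (Corollary 2).

Section 2 describes the networks and their equivalences. Section 3 states the main theorems. Sections 4 and 5 give the consequences, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Functionally equivalent neural networks

The activation $\sigma$ is real on $\mathbb R$ and not affine. It is holomorphic with bounded derivative on a horizontal strip around $\mathbb R$, and $\sigma''(t)\to0$ as $t\to\pm\infty$. It has one of two types:

- *odd:* $\sigma(t)+\sigma(-t)$ is constant (tanh, sigmoid, arctan);
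- *even:* $\sigma(t)-\sigma(-t)=t$ and $\sigma'(+\infty)=1$ (softplus, GELU, SiLU).

Let $\mathcal I$ be the smallest closed interval containing $0$ and $\sigma'(\mathbb R)$.

We write a network with $n$ neurons, $d$ inputs and $k$ outputs in the implicit form of El Ghaoui et al. (2021):
$$z=A\sigma(z)+Wx+b,\qquad F_\theta(x)=B\sigma(z)+B_0x+b_0. \tag{1}$$
The $n\times n$ matrix $A$ is strictly lower triangular in some ordering of the neurons. This covers every feedforward wiring, of any depth up to $n$. Matrix norms without a subscript are spectral norms. The input is $x\sim N(0,I_d)$, and $\|F\|^2=\frac1k\mathbb E\|F(x)\|_2^2$.

**Definition 1 (Stable network).** A network is *$K$-stable* if $k\le Kn$, $\|A\|,\|W\|,\|B\|\le K$, $\|b\|_2\le K\sqrt n$, and
$$\|(I-AD)^{-1}\|\le K$$
for every diagonal $D$ with entries in $\mathcal I$. A network with fewer than $n$ neurons is first padded with *idle* neurons, whose weights and biases are zero.

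The last bound says that perturbations do not explode as they pass through the network.

**Example 1 (Relabeling).** Any permutation of the $n$ neurons preserves $F_\theta$.

**Example 2 (Sign flipping).** Let $N$ be the coordinate projection onto a set of neurons, and put $Q=I-2N$. There is an equivalent network with preactivations $Qz$.

- For odd type its matrix is $QAQ$, and the biases absorb the constant $\sigma(0)$.
- For even type, substitute $\sigma(z)=\sigma(Qz)+Nz$ in (1). This gives the matrix $\tilde A=Q(I-AN)^{-1}A$, so the flip adds skip connections.

A flip respects every ordering of the neurons into layers that the original network respects. It also preserves stability, with a constant depending only on $K$ and $\sigma$. For even type this follows from
$$I-\tilde AD=Q(I-AN)^{-1}\big(I-A(N+DQ)\big)Q$$
and $1-\mathcal I=\mathcal I$.

**Definition 2 (Distance modulo equivalence).** For two networks with the same $n,d,k$, let
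$$\operatorname{dist}(\theta,\theta')^2=\min\frac1n\Big(\|A-A'\|_F^2+\|W-W'\|_F^2+\|B-B'\|_F^2+\sum_j\mathbb E\min\{1,(z_j-z_j')^2\}\Big).$$
The minimum is over the $2^nn!$ relabelings and flips of $\theta'$.

Nearby weights give nearby hidden signals, even when the two wirings differ.

**Proposition 1.** Suppose both networks satisfy the matrix bounds of Definition 1, and $b'=b+(A-A')\mathbb E\sigma(z)$. Then
$$\mathbb E\|z-z'\|_2^2\le C\big(\|A-A'\|_F^2+\|W-W'\|_F^2\big),$$
where $C$ depends only on $K$ and $\sigma$.

Our main theorem goes in the opposite direction, starting from the outputs alone.

## 3 Approximate equivalence of deep neural networks

### 3.1 Smoothed networks

Let $n/K\le d\le Kn$. Start from any base network whose weight matrices have norm at most $K$. A *smoothed network* is obtained by adding independent $N(0,\tau^2/n)$ noise in one of the following ways.

**(a) Dense networks.** Fix an ordering in which the base matrix $A$ is strictly lower triangular. Perturb all entries of $W$ and $B$, and all entries of $A$ below the diagonal. Any $1\le k\le Kn$ is allowed.

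**(b) Layered networks.** There are at most $K$ hidden layers and no skip connections. All widths, including the output width, lie in $[n/K,Kn]$. Perturb the existing weight matrices.

**(c) Residual networks.** Let
$$x_0=x,\qquad x_t=x_{t-1}+O_t\sigma(W_tx_{t-1}+b_t),\qquad F_\theta=x_T.$$
The number and sizes of the blocks are arbitrary. Perturb the weight matrices $W\in\mathbb R^{n\times d}$ and $O\in\mathbb R^{d\times n}$, which stack the $W_t$ and the $O_t$. Here $B=O$. The entry $A_{jm}$ equals $(WO)_{jm}$ if the block of $m$ precedes that of $j$, and is zero otherwise.

**(d) Residual networks with a readout.** As in (c), with $F_\theta=Rx_T$ and $R\in\mathbb R^{k\times d}$ also perturbed. Any $1\le k\le Kn$ is allowed.

**Theorem 1 (Approximate equivalence implies approximate isomorphism).** Fix $\sigma$, $K\ge1$, $\tau>0$ and $\delta>0$. There are $\epsilon>0$ and $n_0$ with the following property. Let $\theta$ be a smoothed network with $n\ge n_0$ neurons. In case (d), suppose that no block has more than $\epsilon n$ neurons. Then the following holds with probability at least $1-\delta$.

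If $\theta$ is $K$-stable, then every $K$-stable network $\theta'$ with at most $n$ neurons and
$$\|F_\theta-F_{\theta'}\|\le\epsilon$$
has at least $(1-\delta)n$ non-idle neurons and satisfies
$$\operatorname{dist}(\theta,\theta')\le\delta.$$

The network $\theta'$ may be chosen with full knowledge of $\theta$. When $k=1$ the term $\|B-B'\|_F^2/n$ is trivially small, and the conclusion concerns the hidden weights and activations.

The stability of $\theta$ holds in the natural situations.

**Proposition 2.** Suppose $\|b\|_2=O(\sqrt n)$. With probability tending to one, a smoothed network is stable with a constant independent of $n$ in each of these cases:

1. it has type (b);
2. the base is $K$-stable and $\tau$ is small enough in terms of $K$ and $\sigma$;
3. the base weights are zero, which is Gaussian initialization at any scale $\tau$.

### 3.2 A condition on forward and backward signals

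Let $q\sim N(0,I_k)$ be independent of $x$, and put $\bar F=\sqrt{n/k}\,F_\theta$ and $\Phi(x,q)=q\cdot\bar F(x)$. With $D=\operatorname{diag}\sigma'(z)$, define
$$V=(I-AD)^{-1}W,\qquad G=(I-AD)^{-1}A,\qquad U=\sqrt{n/k}\,B(I-DA)^{-1}.$$
The rows of $V$ are $v_j=\nabla z_j$. The *backward signals* $\beta=U^\top q$ are the derivatives of $\Phi$ with respect to the outputs of the neurons. They satisfy $\beta=\sqrt{n/k}\,B^\top q+A^\top D\beta$. Differentiating in $(x,q)$ gives
$$Z:=\begin{pmatrix}\nabla z\\ \nabla\beta\end{pmatrix}=\begin{pmatrix}V&0\\G^\top\Gamma V&U^\top\end{pmatrix},\qquad\Gamma=\operatorname{diag}(\beta_j\sigma''(z_j)). \tag{2}$$

Consider sequences of random matrices indexed by $n\to\infty$. Call $X$ *null*, and write $X\equiv0$, if for every $t>0$ the expected number of its singular values above $t$ is $o(n)$. Call a matrix *$\ell$-sparse* if each row and column has at most $\ell$ nonzero entries, all of modulus at most $\ell$.

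**Definition 3 (Sparse independence).** A sequence $Z$ with $O(n)$ rows is *sparsely independent* if there is $\ell_n\to\infty$ such that, along every subsequence, every square $\ell_n$-sparse $X$ with $XZ\equiv0$ is null. Here $X$ may depend on all the randomness.

**Theorem 2.** Let $\theta,\theta'$ be sequences of $K$-stable networks with $n\to\infty$ neurons, possibly random but independent of $(x,q)$. Suppose that the matrix $Z$ of $\theta$ is sparsely independent and that $\mathbb E\|F_\theta-F_{\theta'}\|^2\to0$. Then $\operatorname{dist}(\theta,\theta')$ and the fraction of idle neurons of $\theta'$ tend to zero in probability.

### 3.3 Comparing to existing results

Exact identifiability and compactness give a tolerance for each fixed size, with no control as the size grows. An induction over layers would lose a constant at every layer and would need both networks to have the same layers.

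We treat all neurons at once. For any wiring, the cubic Taylor term of $\Phi$ is
$$\frac16\sum_{j=1}^n(v_j\cdot\xi)^2(y_j\cdot\xi),\qquad y_j=\beta_j\sigma'''(z_j)v_j+3\sigma''(z_j)\nabla\beta_j. \tag{3}$$
The $2n$ vectors in (3) can outnumber the dimension. Robust uniqueness theorems for tensor decompositions (Bhaskara et al., 2014) tolerate inverse polynomial errors, while we need a constant relative error. Lemma 3 replaces the vectors by essentially linearly independent ones without materially changing the distance between the two tensors. Lemma 4 then proves uniqueness.

## 4 Residual networks

Veit et al. (2016) observed that the error of a residual network grows gradually when its blocks are reordered. Theorem 1 lets us say exactly how much of the order is determined by the function.

A *rearrangement* keeps the rows of $W$ and columns of $O$ and assigns the neurons to new blocks. Let $\kappa$ be the fraction of ordered pairs $(j,m)$ for which it changes the truth of "the block of $m$ precedes the block of $j$". This is a Kendall tau distance.

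**Corollary 1 (Permutations across layers).** Let $\theta$ be a sequence of tanh networks of type (c), with zero base weights and zero biases. Let $\theta'$ be any $K$-stable rearrangements, possibly depending on the weights. Then, in probability,
$$\|F_\theta-F_{\theta'}\|\to0\quad\Longleftrightarrow\quad\kappa\to0.$$

For example, a network with one neuron per block has no permutation symmetry within layers. Yet any stable rearrangement that moves each neuron by $o(n)$ blocks asymptotically preserves its function.

## 5 Implications to generalization and optimization

Let $\mathcal S$ be the number of perturbed weights. It is of order $n^2$.

**Corollary 2 (Covering number at constant accuracy).** Consider type (a), (b) or (c). Let $\mathcal F$ be the class realized by a set of $K$-stable networks that has probability at least $3/4$ under the noise. For $\delta\le1/4$, with $\epsilon$ and $n_0$ as in Theorem 1 and $n\ge n_0$,
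$$\mathcal N(\mathcal F,\epsilon/2,\|\cdot\|)\ \ge\ \frac{(c\tau/\delta)^{\mathcal S}}{2^{n+1}\,n!},$$
where $c>0$ depends only on $K$.

This lower bound has the same form as the upper bound of Shen (2023). Since $\log(2^nn!)=o(\mathcal S)$, the entropy exceeds any given multiple of $\mathcal S$ at an accuracy independent of $n$. By Proposition 2, this holds in every spectral-norm neighborhood of fixed radius around a stable network. In this regime, neither exact nor approximate equivalence can remove the number of weights from an estimation bound based on covering numbers.

For optimization, suppose that $\theta$ generates the data. By Theorem 1, every stable network with at most $n$ neurons and squared loss below $\epsilon^2$ is equivalent to one that is close to $\theta$. This holds whatever algorithm or architecture search produced it. The proof of Corollary 2 also shows that Gaussian initialization lands in a given small ball with probability $e^{-\Omega(n^2)}$. Multiplying by the number of permutations does not change this order.

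## 6 Conclusion

For smoothed stable networks, the function determines the weighted graph up to relabeling, flips and a small error, uniformly in size and over all competing wirings.

Several limitations remain. The proof gives no explicit dependence of $\epsilon$ on $\delta$. It uses Gaussian inputs and analytic activations, so it excludes ReLU. The total number of neurons is proportional to the input dimension, so very deep networks must have thin layers. The second network may not have more neurons than the first. Finally, a layered network with a single output is covered only after the small skip connections of case (a) are added.

# Appendix

## A Proof of Theorems

Constants $c,C$ do not depend on $n$. Tensors carry the Euclidean norm. Statements "in probability" about the $j$th neuron refer to a uniformly random $j$. For random matrices, put
$$\langle X,Y\rangle=\tfrac1n\mathbb E\operatorname{tr}X^\top Y,\qquad |X|^2=\langle X,X\rangle.$$

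We use a matrix form of convergence in measure (Nelson, 1974). Let $\nu_X(t)$ be the expected number of singular values of $X$ above $t$, divided by $n$. Write $X\equiv Y$ if $X-Y$ is null.

- $X$ is *tight* if $\lim_{t\to\infty}\limsup_n\nu_X(t)=0$.
- $X$, with $O(n)$ rows, is *regular* if $XX^+\equiv I$ for some tight $X^+$. One can take the pseudoinverse.

The following facts follow from the singular value decomposition, together with
$$\nu_{X+Y}(s+t)\le\nu_X(s)+\nu_Y(t),\qquad \nu_{XY}(st)\le\nu_X(s)+\nu_Y(t).$$

1. Tight sequences are closed under sums and products. Sums of null sequences are null, and so are products of null and tight sequences.
2. If $|X|=O(1)$, then $X$ is tight. If $|X|\to0$, then $X$ is null. The converse of the second statement holds when $\|X\|=O(1)$ and the rank is $O(n)$.
3. A matrix with $O(n)$ rows is null if a random row tends to zero in probability.
4. $X$ is regular if and only if, along every subsequence, each orthogonal projection $e$ with $eX\equiv0$ is null. Square tight factors of a regular product are regular.
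5. A diagonal matrix is null, tight or regular when a random diagonal entry tends to zero, is bounded, or is bounded away from zero, in probability.

The rows of a regular or sparsely independent matrix have norms bounded away from zero in probability, as one sees by testing with diagonal projections. We pass to subsequences freely.

### A.1 Proof of Propositions 1 and 2

For Proposition 1, write $\sigma(z')-\sigma(z)=\bar D(z'-z)$, where $\bar D$ is diagonal with entries in $\mathcal I$. Then
$$z'-z=(I-A'\bar D)^{-1}\big[(A'-A)(\sigma(z)-\mathbb E\sigma(z))+(W'-W)x\big].$$
The Gaussian Poincaré inequality gives $\operatorname{Cov}\sigma(z)\preceq CI$, which proves the claim.

For Proposition 2, the noise matrices have norm $O(\tau)$ with probability tending to one. The same is true of the change in $A$ for residual networks. Indeed, let $\Xi$ have independent $N(0,1/n)$ entries, and let $\operatorname{tril}$ keep the part below the block diagonal. For fixed $O$ and unit vectors $u,v$, the variable $u^\top\operatorname{tril}(\Xi O)v$ is Gaussian with variance at most $\|O\|^2/n$. A net argument gives $\|\operatorname{tril}(\Xi O)\|\le C\|O\|$. The same argument applies to $\operatorname{tril}(W\Xi)$.

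In case 1, $AD$ is nilpotent of bounded order. In case 2, use a Neumann series around the base. In case 3, split the ordered neurons into $m$ consecutive groups of nearly equal size. The net argument bounds the diagonal blocks of $A$ by $C/\sqrt m$. For a large constant $m$, the diagonal blocks of $I-AD$ therefore have inverses of norm at most $2$. Block substitution bounds $(I-AD)^{-1}$. ∎

### A.2 Proof of Theorem 2

Primes on network quantities refer to $\theta'$.

**Step 1: derivatives.** Fix $x$ and put
$$r_j(t)=\sigma(z_j+t)-\sigma(z_j)-\sigma'(z_j)t.$$
The increment $\zeta=z(x+\xi)-z(x)$ satisfies
$$\zeta=V\xi+Gr(\zeta),\qquad \bar F(x+\xi)=(\text{affine in }\xi)+Ur(\zeta). \tag{4}$$
Stability gives $\|V\|,\|G\|\le C$ and $\|U\|_F\le C\sqrt n$. Expanding (4) to third order gives (3).

For $s\ge2$, Faà di Bruno's formula gives
$$\nabla^sz=GR_s,\qquad\nabla^s\bar F=UR_s,\qquad R_s=\sum_{p=2}^s\Lambda_pP_{s,p},\qquad\Lambda_p=\operatorname{diag}\sigma^{(p)}(z). \tag{5}$$
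Row $j$ of $P_{s,p}$ is the sum, over partitions of $\{1,\dots,s\}$ into $p$ sets $J$, of $\bigotimes_J\nabla^{|J|}z_j$. In particular, $P_{s,s}=V^{(s)}$ has rows $v_j^{\otimes s}$.

A matrix of rowwise tensor products is a submatrix of a Kronecker product, so its norm is at most the product of the norms. Induction gives
$$\|\nabla^sz\|,\ \|P_{s,p}\|\le C_s,\qquad\|\nabla^s\bar F\|_F\le C_s\sqrt n.$$
Lemma 1(i) now yields
$$|\nabla^s\bar F-\nabla^s\bar F'|\to0\quad\text{for every } s. \tag{6}$$

For complex $\xi$ in a ball of fixed small radius, the first equation in (4) is a contraction in $\zeta$, because $|r_j'(t)|\le C|t|$ near zero. Hence, along every real line, $z_j$ and $v_j$ extend holomorphically to a strip of fixed width. On this strip $v_j$ and its derivative are bounded by $C$.

**Step 2: matching at one input.** The norms $\|v_j\|$ are bounded away from zero in probability. The preactivations are bounded in probability, since
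$$z=(I-A\bar D)^{-1}(Wx+b+\sigma(0)A\mathbf 1)$$
for a diagonal $\bar D$ with entries in $\mathcal I$. By Lemma 1(iii), limit laws of $z_j$ have no atoms. The zeros of $\sigma'$ and $\sigma''$ are isolated, so
$$D\text{ and }\Lambda_2\text{ are regular}. \tag{7}$$
This argument uses only the sparse independence of $V$, and also applies to a subset of its rows.

Let $Y$ have the rows $y_j$ of (3). Then $\binom VY=PZ$, where $P$ consists of the $2\times2$ blocks
$$\begin{pmatrix}1&0\\\beta_j\sigma'''(z_j)&3\sigma''(z_j)\end{pmatrix}.$$
The matrix $P$ is tight and regular. Deleting its blocks of norm above $\ell_n^{1/3}$ changes it by a matrix of expected rank $o(n)$. So if $X$ is $\ell_n^{1/3}$-sparse and $XPZ\equiv0$, then $XP\equiv0$ and hence $X\equiv0$. Thus $\binom VY$ is sparsely independent.

By (6), $\mathbb E\|\nabla^3\Phi-\nabla^3\Phi'\|^2=o(n)$. Lemma 4 gives a permutation $\mu$, depending on $(x,q)$, and a tight regular diagonal $\rho$ with
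$$v'_{\mu(j)}-\rho_jv_j\to0\quad\text{in probability}. \tag{8}$$
In particular, $\|v_j'\|$ is bounded away from zero in probability. This proves the claim about idle neurons.

**Step 3: one matching for all inputs.** Put
$$\omega_{jm}=v_j\cdot v_m',\qquad g_{jm}=\|v_j\|^2\|v'_m\|^2-\omega_{jm}^2.$$
Since $\nabla\omega_{jm}=(\nabla^2z_j)v_m'+(\nabla^2z_m')v_j$, Step 1 gives
$$\sum_{j,m}\big(\omega_{jm}^2+\|\nabla\omega_{jm}\|^2\big)\le Cn.$$

By (8), there is $\eta_n\to0$ with $\mathbb P(g_{j\mu(j)}>\eta_n)\to0$. Fix $t>0$ and $0<p<1$, condition on the two networks, and define
$$E_{jm}=\{\mu(j)=m,\ g_{jm}\le\eta_n,\ |\omega_{jm}|\ge t\}.$$
By Lemma 1(ii), the pairs with $\mathbb P(E_{jm})\le p$ satisfy
$$\frac1n\sum\mathbb P(E_{jm})\le\frac{C}{t^2\log(1/p)}.$$
For all other pairs, Lemma 2 shows that $\bar g_{jm}:=\mathbb E_xg_{jm}\to0$ uniformly.

By (8), $|\omega_{j\mu(j)}|$ is bounded away from zero in probability. Letting $n\to\infty$, then $p\to0$, then $t\to0$ gives $\mathbb E\bar g_{j\mu(j)}\to0$. Relabel $\theta'$ by a permutation minimizing $\sum_j\bar g_{j\mu(j)}$. This permutation does not depend on the input, and now $g_{jj}\to0$ in probability.

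**Step 4: all derivatives are proportional.** Redefine $\rho_j(x)=\omega_{jj}/\|v_j\|^2$. This diagonal matrix is tight and regular.

The functions $\|v_j\|^2v_j'-\omega_{jj}v_j$ tend to zero in mean square and have bounded derivatives of every order. By Lemma 1(i), all their derivatives tend to zero. Hence $v_j'-\rho_jv_j$ and all its derivatives tend to zero in probability. In particular,
$$\nabla^2z_j'-\rho_j\nabla^2z_j-v_j\otimes\nabla\rho_j\to0.$$
Both Hessians are symmetric, so $\nabla\rho_j-\alpha_jv_j\to0$ for a tight diagonal $\alpha$. Put $\tilde\Lambda_s=\operatorname{diag}(\rho_j^s\sigma^{(s)}(z_j'))$. By (5),
$$(G'\tilde\Lambda_2-\rho G\Lambda_2-\alpha)\,V^{(2)}\equiv0.$$

The matrix $V^{(2)}$ is regular by Lemma 3, so the bracket is null. Restrict its rows and columns to the indices where $|\rho_j|$ and $|\alpha_j|$ are below a large constant. The restriction is bounded and null, so it tends to zero in $|\cdot|$. Both networks are feedforward, so $G$ and $G'$ have zero diagonal. It follows that $\alpha\equiv0$.

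Applying Lemma 1(i) to $\|v_j\|^4\nabla\rho_j$ shows that all derivatives of $\rho_j$ tend to zero in probability. Therefore
$$\nabla^sz_j'-\rho_j\nabla^sz_j\to0\quad\text{in probability, for every }s\ge1. \tag{9}$$

**Step 5: the neurons agree.** Define the tight matrices
$$\mathbf G=\binom GU,\qquad\mathbf G'=\binom{\rho^{-1}G'}{U'}.$$
Equations (5), (6) and (9) give
$$\sum_{p=2}^s(\mathbf G\Lambda_p-\mathbf G'\tilde\Lambda_p)P_{s,p}\equiv0.$$
Since $V^{(s)}$ is regular, induction on $s$ gives
$$\mathbf G\Lambda_s\equiv\mathbf G'\tilde\Lambda_s\qquad(s\ge2). \tag{10}$$

If $X$ is tight and diagonal with $\mathbf GX\equiv0$, then $X\nabla\beta\equiv0$ by (2). Sparse independence then gives $X\equiv0$. Applied to (10), this shows that
$$\Lambda_s\tilde\Lambda_2\equiv\Lambda_2\tilde\Lambda_s.$$
It also shows that $\tilde\Lambda_2$ is regular. Indeed, a diagonal projection $e$ with $\tilde\Lambda_2e\equiv0$ has $\Lambda_2e\equiv0$, and is null by (7).

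Consequently, every limit law of $(z_j,z_j',\rho_j)$ is carried by triples $(z,z',\rho)$ with $\rho\ne0$ and
$$\rho^s\sigma^{(s)}(z')=a\,\sigma^{(s)}(z)\qquad(s\ge2)$$
for some $a\ne0$. By analyticity, $\rho^2\sigma''(z'+\rho t)=a\,\sigma''(z+t)$ for all real $t$.

The affine map $z+t\mapsto z'+\rho t$ therefore preserves the set $\{|\sigma''|\ge\frac12\max|\sigma''|\}$. This set is compact, symmetric about zero and has nonempty interior. So the map is the identity or its negative, and $z'=\pm z$.

We have shown that $\min_\pm|z_j'\mp z_j|\to0$ in probability. Thus, for all but a vanishing fraction of the neurons, one of the two functions $z_j'\mp z_j$ is $o(1)$ on a set of inputs of probability at least $1/3$. By Lemma 2, that function tends to zero in $L^2$. After flipping the corresponding neurons of $\theta'$, we have $z_j'-z_j\to0$ in probability. The flipped network is stable by Example 2.

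**Step 6: the weights agree.** Now $D'\equiv D$ and $\Lambda_2'\equiv\Lambda_2$. Lemma 1(i) gives $V'\equiv V$ and $\nabla^2z'\equiv\nabla^2z$. Since $R_2=\Lambda_2V^{(2)}$ is regular, (5) and (6) give $G'\equiv G$ and $U'\equiv U$. The weights are recovered from
$$A=(I+GD)^{-1}G,\qquad W=(I-AD)V,\qquad B=\sqrt{k/n}\,U(I-DA),$$
where $(I+GD)^{-1}=I-AD$ is bounded. So $A-A'$, $W-W'$ and $B-B'$ are null. They are also bounded, and hence tend to zero in $|\cdot|$. ∎

### A.3 Proof of Theorem 1

Suppose the theorem fails. Then there are smoothed networks of one type, with $n\to\infty$ and $\epsilon\to0$, for which failure has probability at least $\delta$. Condition on failure, and select an offending $\theta'$. Events of probability tending to one keep that property under this conditioning. By Theorem 2, it suffices to prove that $Z$ is sparsely independent. We take $\ell_n=\log n$.

Let $X=(X_1,X_2)$ be $\ell_n$-sparse with $XZ\equiv0$. By (2),
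$$HW\equiv0\ \text{ and }\ X_2U^\top\equiv0,\qquad H=(X_1+X_2G^\top\Gamma)(I-AD)^{-1}. \tag{11}$$

The matrices $X,D,\Gamma$ depend on the noise, but they take few values after rounding. With probability tending to one, $\|\Gamma\|\le n$. Round their entries to precision $n^{-10}$, keeping those of $D$ in $\mathcal I$ and those of $\Gamma$ nonzero. This preserves (11) and leaves $\exp(O(n\log^2n))$ possible triples. We may therefore apply Lemma 5 to matrices built from these triples and from weights independent of the noise being used.

**Type (a).** Apply Lemma 5 to the noise in $W$. It gives $H\equiv0$, so
$$X_1+X_2G^\top\Gamma\equiv0. \tag{12}$$
The case $X_2=0$ shows that $V$ is sparsely independent, so (7) holds.

Given everything except the noise in $B$, the variable $\beta_j$ is Gaussian before our conditioning. Its variance is at least $\tau^2\|q\|^2/k$, because $(I-DA)^{-1}$ has unit diagonal. Thus $\Gamma$ is regular.

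Multiply (12) on the right by $\Gamma^{-1}(I-DA^\top)$ and use $G^\top(I-DA^\top)=A^\top$. This gives
$$X_1\Gamma^{-1}+H^\sharp A^\top\equiv0,\qquad H^\sharp=X_2-X_1\Gamma^{-1}D. \tag{13}$$
Fix a small $\eta>0$ and let $J$ be the last $\lceil\eta n\rceil$ neurons. Every entry of $A_{J,J^c}$ carries noise. Lemma 5, applied to the columns $J$ of (13), shows that the columns $J^c$ of $H^\sharp$ form a null matrix. Since $\eta$ is arbitrary, $H^\sharp\equiv0$. Then (13) gives $X_1\equiv0$, and hence $X_2\equiv0$.

**Type (b).** First suppose $XV\equiv0$, and put $H=X(I-AD)^{-1}$. Write $H_{[l]}$ for its columns in layer $l$, and $W_l$ for the weights entering that layer. Then
$$H_{[1]}W_1\equiv0,\qquad H_{[l]}=X_{[l]}+H_{[l+1]}W_{l+1}D_l.$$
For fixed rounded data, $H_{[l]}$ is independent of $W_l$. Lemma 5 gives $H_{[1]}\equiv0$. It then gives $H_{[l+1]}\equiv0$ whenever $H_{[l]}\equiv0$ and $D_l$ is regular.

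Regularity of $D_l$ follows by induction. The argument for $X$ supported on the first $l$ layers uses only $D_1,\dots,D_{l-1}$, and it yields (7) for layer $l$. Thus $H\equiv0$ and $X\equiv0$, so $V$ is sparsely independent.

The same recursion, with transposed weights in reverse order, shows that $U^\top$ is sparsely independent. In (11) we obtain first $X_2\equiv0$ and then $X_1\equiv0$.

**Types (c) and (d): proof of (12).** Group consecutive blocks into $O(K)$ stages. Each stage either is a single block or has at most $d/2$ neurons. A subscript $[i]$ selects the neurons of stage $i$.

Fix $0<\eta<1/2$. Choose a projection $P$ of rank $\lfloor\eta d\rfloor$, depending only on $O$, such that $PO_{[i]}=0$. If the stage is a single block, choose any fixed projection of this rank. In both cases the diagonal block $A_{[ii]}$ does not depend on $W_{[i]}P$.

The matrix $\Psi=X_2G^\top$ satisfies $\Psi=(X_2+\Psi D)A^\top$. Stage by stage, this reads
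$$\Psi_{[i]}=E_iW_{[i]}^\top+(X_2+\Psi D)_{[i]}A_{[ii]}^\top,\qquad E_i=\sum_{h<i}(X_2+\Psi D)_{[h]}O_{[h]}^\top.$$
The matrix $W_{[i]}P$ enters this recursion only through $E_iPW_{[i]}^\top$, and $E_i$ involves only the weights of earlier stages.

Let $e$ project onto the orthogonal complement of the range of $E_iP$. Its corank is at most $\eta d$. Neither $e$ nor $e\Psi$ depends on $W_{[i]}P$. The columns of $(I-AD)^{-1}$ in stages $h\ge i$ involve only the part of $A$ within those stages, so they do not depend on it either. Therefore
$$e\sum_{h\ge i}H_{[h]}W_{[h]}=M+\tau\,eH_{[i]}\,\Xi P,$$
where, for fixed rounded data, $\Xi$ is a Gaussian matrix independent of $M$, $eH_{[i]}$ and $P$.

If $\sum_{h\ge i}H_{[h]}W_{[h]}$ is null, Lemma 5 gives $eH_{[i]}\equiv0$. Since $\eta$ is arbitrary, $H_{[i]}\equiv0$, and the sum over $h>i$ is null too. Starting from $HW\equiv0$, induction gives $H\equiv0$. This proves (12), and shows that $V$ is sparsely independent.

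Put $U_0=O(I-DA)^{-1}$. Its transpose has the same form as $V$, with the blocks reversed and $(W,O)$ replaced by $(O^\top,W^\top)$. So $U_0^\top$ is sparsely independent as well.

**Type (c).** Here $U$ is a multiple of $U_0$ by a factor bounded above and below. Thus (11) gives $X_2\equiv0$, and (12) gives $X_1\equiv0$.

**Type (d).** The columns of $U_0$ have norms bounded away from zero in probability. The noise in $R$ therefore makes $\Gamma$ regular, as in type (a), and (13) holds.

The blocks have size $o(n)$, so we can choose a union $J$ of final blocks with $\eta n\le|J|\le2\eta n$. The columns $J$ of (13) have the form $M+\tau H^\sharp_{J^c}\Xi W_J^\top$, where $\tau\Xi$ is the noise in $O_{J^c}^\top$. The noise in $W$ gives $\|W_J\|_F^2\ge c\eta n$ with probability tending to one. Lemma 5 gives $H^\sharp_{J^c}\equiv0$, and we conclude as in type (a). ∎

### A.4 Proof of Corollaries 1 and 2

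The entries of $\sqrt n\,WO$ have bounded fourth moments, and a random entry is bounded away from zero in probability. The sum of squares $\|A-A'\|_F^2$ runs over $\kappa n^2$ entries of $WO$. By Cauchy–Schwarz in one direction, and by discarding the small entries in the other, $|A-A'|\to0$ if and only if $\kappa\to0$ in probability.

If $\kappa\to0$, apply Proposition 1. Here $\mathbb E\sigma(z)=0$ by oddness, and $F_\theta-F_{\theta'}=O(\sigma(z)-\sigma(z'))$.

Conversely, suppose that the functions converge. Theorem 1 and Proposition 2 give signed permutations $Q$ with $|QW-W|\to0$ and $|QA'Q^\top-A|\to0$. The rows of $W$ are uniformly nearly orthogonal, with norms bounded below. So $Q$ is the identity outside $o(n)$ coordinates. Hence $|A'-A|\to0$, which proves Corollary 1.

For Corollary 2, the networks of the given set that satisfy the conclusion of Theorem 1 have probability at least $1/2$. Consider a ball of radius $\epsilon/2$ that contains the function of one of them, say $\theta'$. Every other such network with its function in the ball has weights within Frobenius distance $\delta\sqrt n$ of one of the $2^nn!$ transforms of $\theta'$.

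Bounding the Gaussian density by its maximum, a ball of this radius in weight space has probability at most
$$\Big(\frac{e\,\delta^2n^2}{\tau^2\mathcal S}\Big)^{\mathcal S/2}\le(C\delta/\tau)^{\mathcal S}.$$
Summing over a cover proves the bound. ∎

## B Supporting Lemmas

**Lemma 1.** Let $g$ be smooth, and take $L^2$ norms under a standard Gaussian measure. Then, for every event $E$, real $a$ and $\eta>0$:

(i) $\|\nabla g\|_{L^2}^2\le\|g\|_{L^2}\big(\|\nabla g\|_{L^2}+\|\nabla^2g\|_{L^2}\big)$, also for vector-valued $g$;

(ii) $\mathbb E[g^21_E]\le\big(2\|\nabla g\|_{L^2}^2+\|g\|_{L^2}^2\big)/\log(1/\mathbb P(E))$;

(iii) $\mathbb E\big[\|\nabla g\|^21_{\{|g-a|<\eta\}}\big]\le\eta\big(\|\nabla g\|_{L^2}+\|\nabla^2g\|_{L^2}\big)$.

*Proof.* The operator $\mathcal Lg=x\cdot\nabla g-\Delta g$ satisfies $\mathbb E[h\,\mathcal Lg]=\mathbb E[\nabla h\cdot\nabla g]$ and $\|\mathcal Lg\|_{L^2}^2=\|\nabla g\|_{L^2}^2+\|\nabla^2g\|_{L^2}^2$. Take $h=g$ for (i). For (iii), take $h$ to be $g-a$ clipped to $[-\eta,\eta]$.

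For (ii), use the entropy inequality
$$\mathbb E[g^2h]\le\operatorname{Ent}(g^2)+\mathbb Eg^2\,\log\mathbb Ee^h$$
with $h=1_E\log(1/\mathbb P(E))$, and the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\|\nabla g\|_{L^2}^2$. ∎

The next lemma follows the approach of Nazarov, Sodin and Volberg (2003).

**Lemma 2 (Propagation of smallness).** Suppose that the restriction of $g:\mathbb R^d\to\mathbb R$ to every unit-speed line extends holomorphically to a strip of width $c$, with derivative bounded by $C$. For all $p,t>0$ there is $\eta>0$, depending only on $p,t,c,C$, such that
$$\mathbb P(|g|\le\eta)\ge p\quad\Longrightarrow\quad\|g\|_{L^2}\le t.$$

*Proof.* Suppose not. By Gaussian concentration, there are $p',t'>0$ and a sequence of such functions with $\mathbb P(|g|<\eta)>p'$ and $\mathbb P(|g|>t')>p'$, where $\eta\to0$.

We use the localization lemma of Lovász and Simonovits (1993). If two lower semicontinuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals on some segment, against a weight $\lambda^{d-1}$ with $\lambda$ affine and nonnegative.

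Apply it to $1_{\{|g|<\eta\}}-p'$ and $1_{\{|g|>t'\}}-p'$, each multiplied by the Gaussian density. We obtain a $1$-strongly log-concave probability measure on a line that gives mass more than $p'$ to both sets.

Its variance is at most $1$. The variance is also bounded below, because the two sets are at distance at least $(t'-\eta)/C$. A log-concave density is at most the reciprocal of its standard deviation. So, within an interval of bounded length, $|g|<\eta$ on a set of Lebesgue measure bounded below, and $|g|>t'$ at some point.

After a translation, Montel's theorem gives a nonzero holomorphic limit that vanishes on a real set of positive measure. This is impossible. ∎

The next construction is a finite version of a trace-preserving conditional expectation (Umegaki, 1954).

**Lemma 3 (Lifting).** Let $\mathcal Z$ have $O(n)$ rows and norm at most $1$, and put $N=\mathcal Z\mathcal Z^\top$. Along a subsequence there is $0\preceq\hat N\preceq I$ such that:

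(i) $\frac1n\mathbb E\sum_{a,b}|N_{ab}-\hat N_{ab}|^3\to0$;

(ii) the principal block of $\hat N$ belonging to any sparsely independent set of rows is regular.

Moreover, if $V$ is bounded and sparsely independent, then $V^{(s)}$ is regular for every $s\ge2$.

*Proof.* Call $X$ *local* if for every $\eta>0$ there are a constant $\ell$ and an $\ell$-sparse $S$ with $\limsup|X-S|\le\eta$. If $X$ is symmetric and local, and $\phi$ is Lipschitz, then $\phi(X)$ is local. Indeed, $S$ may be taken symmetric, and then $|\phi(X)-\phi(S)|\le\operatorname{Lip}(\phi)|X-S|$. Also, $\phi$ is a uniform limit of polynomials on $[-\ell^2,\ell^2]$, which contains the spectrum of $S$.

Let $N^{[i]}$ keep the entries of $N$ of modulus greater than $1/i$. It is $i^2$-sparse. Pass to a subsequence on which $|N^{[i]}|^2\to m_i$ for every $i$, and put $m=\sup_i m_i<\infty$. Choose $i_n\to\infty$ so slowly that $N^*=N^{[i_n]}$ has $|N^*|^2\to m$. Then $|N^*-N^{[i]}|^2\to m-m_i$, so $N^*$ is local. The entries of $N-N^*$ tend to zero uniformly, so
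$$\langle N-N^*,X\rangle\to0\quad\text{for every local }X.$$

Let $\hat N$ be $N^*$ with its eigenvalues clipped to $[0,1]$. It is local. It is also the nearest point to $N^*$ in the convex set $\{0\preceq X\preceq I\}$, which contains $N$. Hence
$$|N^*-\hat N|^2\le\langle N^*-\hat N,N^*-N\rangle\to0.$$
This proves (i).

For (ii), let $J$ be the set of rows. Let $\phi_t$ be piecewise linear, equal to $1$ on $[0,t]$ and to $0$ on $[2t,\infty)$. Put $X_t=\phi_t(\hat N_{JJ})$. Both $X_t$ and $X_t^2$ are local, so
$$|X_t\mathcal Z_J|^2=\langle N_{JJ},X_t^2\rangle=\langle\hat N_{JJ},X_t^2\rangle+o(1)\le Ct+o(1).$$
If $\hat N_{JJ}$ is not regular, then along a subsequence $\liminf|X_t|\ge c$ for every $t$. Let $t\to0$ so slowly that $X_t$ is within $o(1)$, in $|\cdot|$, of an $\ell_n$-sparse matrix. This contradicts sparse independence.

For the last claim, rescale $V$ and take $\mathcal Z=V$. The Gram matrix of $V^{(s)}$ is the entrywise power $N^{\circ s}$. By (i) and Hölder's inequality, $|N^{\circ s}-\hat N^{\circ s}|\to0$.

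Suppose $eV^{(s)}\equiv0$ for a projection $e$. By Schur's product theorem, $H=e\circ\hat N^{\circ(s-1)}$ satisfies $0\preceq H\preceq I$. Also $\langle\hat N,H\rangle=\langle\hat N^{\circ s},e\rangle\to0$. Since $\hat N$ is regular, $H$ is null. Thus $\mathbb E\sum_je_{jj}\hat N_{jj}^{s-1}=o(n)$. The entries $\hat N_{jj}$ are bounded away from zero in probability, so $e$ is null. ∎

The next proof adapts simultaneous diagonalization of tensor slices, which is due to Jennrich; see Leurgans et al. (1993). For $Z=\binom VY$ with rows $v_1,\dots,v_n,y_1,\dots,y_n$, put
$$T(Z)=\sum_j(v_j\otimes v_j\otimes y_j+v_j\otimes y_j\otimes v_j+y_j\otimes v_j\otimes v_j).$$

**Lemma 4 (Uniqueness of the cubic decomposition).** Let $Z,Z'$ be tight, with $\|V\|,\|V'\|\le C$. Suppose that $Z$ is sparsely independent and $\mathbb E\|T(Z)-T(Z')\|^2=o(n)$. Along a subsequence there are a random permutation $\mu$ and a tight regular diagonal $\rho$ such that $v'_{\mu(j)}-\rho_jv_j\to0$ in probability.

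*Proof.* **Step 1: reduction to contractions.** Multiply $Z$ and $Z'$ on the right by
$$Q=(I+Z^\top Z+Z'^\top Z')^{-1/2}.$$
Their stack becomes a contraction, and the distance between the tensors does not increase. Since $Q^{-1}$ is tight, sparse independence is preserved.

The conclusion for the new matrices gives $V'_\mu-\rho V\equiv0$ for the original ones. On the rows where $|\rho_j|$ is below a constant, this matrix is bounded, and so tends to zero in $|\cdot|$. It is therefore enough to treat the new matrices.

**Step 2: reduction to regular $Z$.** Apply Lemma 3 to the stack, and replace its rows by those of $\hat N^{1/2}$. The quantity $\|T(Z)-T(Z')\|^2$ is a fixed linear combination of sums $\sum_{j,m}a_{jm}b_{jm}c_{jm}$, where $a,b,c$ are $n\times n$ blocks of the Gram matrix. By Lemma 3(i) and Hölder's inequality, its expectation changes by $o(n)$.

The conclusion involves only $O(n)$ Gram entries, whose average change also tends to zero. By Lemma 3(ii), we may therefore assume that $Z$ is regular.

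**Step 3: slices.** Let $\xi,\zeta$ be independent standard Gaussian vectors. Contracting $T(Z)$ with $\xi$ gives $Z^\top\mathcal D_\xi Z$, where $\mathcal D_\xi$ consists of the blocks
$$\begin{pmatrix}y_j\cdot\xi&v_j\cdot\xi\\v_j\cdot\xi&0\end{pmatrix}.$$
Gaussian contraction preserves the expected squared norm, so $Z^\top\mathcal D_\xi Z\equiv Z'^\top\mathcal D'_\xi Z'$. The matrix $M=Z'Z^+$ is square, tight and independent of $\xi,\zeta$. It satisfies
$$\mathcal D_\xi\equiv M^\top\mathcal D'_\xi M,\qquad\mathcal D_\zeta\equiv M^\top\mathcal D'_\zeta M.$$

The blocks of $\mathcal D_\xi$ have determinant $-(v_j\cdot\xi)^2$, so $\mathcal D_\xi$ is regular. Hence $M$ and $\mathcal D'_\xi$ are regular. In particular, $\|v_j'\|$ is bounded away from zero in probability. The vanishing fraction of singular blocks may be replaced by identity blocks.

Put $L=\mathcal D_\xi^{-1}\mathcal D_\zeta$, and define $L'$ in the same way. Then $ML\equiv L'M$. Block $j$ of $L$ is triangular, with both diagonal entries equal to the Cauchy variable $r_j=(v_j\cdot\zeta)/(v_j\cdot\xi)$.

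Let $\Pi$ project onto the blocks with $|r_j|<1$, and define $\Pi'$ in the same way. For every fixed $p$,
$$(I-\Pi')M\Pi\equiv(I-\Pi')L'^{-p}\,M\,L^p\Pi.$$
As $p\to\infty$, a random block of $L^p\Pi$ or of $(I-\Pi')L'^{-p}$ tends to zero in probability, uniformly for large $n$. Thus $(I-\Pi')M\Pi\equiv0$. Reversing the powers gives $\Pi'M(I-\Pi)\equiv0$. Therefore $\Pi'M\equiv M\Pi$.

**Step 4: the permutation.** It follows that $M^\top M$ commutes with $\Pi$ up to null matrices. By polynomial approximation, so does its square root. Since $M$ is regular, the orthogonal factor $\Theta$ in its polar decomposition satisfies $\Pi'\Theta\equiv\Theta\Pi$. These matrices are bounded, so $|\Pi'\Theta-\Theta\Pi|\to0$.

Let $\alpha_{mj}$ be the angle between $v_m'$ and $v_j$. The event $|r_j|<1$ says that $v_j\cdot(\xi+\zeta)$ and $v_j\cdot(\xi-\zeta)$ have the same sign. The vectors $\xi\pm\zeta$ are independent. So the indicators of $|r_j|<1$ and $|r_m'|<1$ differ with probability $2\alpha_{mj}(\pi-\alpha_{mj})/\pi^2$. Writing $\Theta_{mj}$ for the $2\times2$ blocks of $\Theta$, we obtain
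$$\frac1n\mathbb E\sum_{m,j}\|\Theta_{mj}\|_F^2\,\alpha_{mj}(\pi-\alpha_{mj})\to0.$$

The matrix $(\frac12\|\Theta_{mj}\|_F^2)$ is doubly stochastic. By Birkhoff's theorem, there is a permutation $\mu$ with $\sin\alpha_{\mu(j)j}\to0$ in probability. The norms of both vectors are bounded above, and bounded away from zero in probability. This gives $\rho$. ∎

**Lemma 5 (Noise cannot be cancelled).** Let $\Xi$ have $O(n)$ rows and columns, with independent $N(0,1/n)$ entries. Consider a family of $\exp(O(n\log^2n))$ triples of matrices that is independent of $\Xi$. Select $(M,H,P)$ from it in any way, possibly depending on $\Xi$.

Suppose that $M$ has $O(n)$ rows, that $\|P\|\le C$ with probability tending to one, and that $\|P\|_F/\sqrt n$ is bounded away from zero in probability. If $M+H\Xi P\equiv0$, then $H\equiv0$. The same holds after conditioning on events of probability bounded below.

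*Proof.* For each triple, put $Q=(I+MM^\top+HH^\top)^{-1/2}$. Then $Q$, $QM$ and $QH$ are contractions.

For a fixed triple, $n^{-1/2}\|QM+QH\Xi P\|_F$ has second moment at least $\|QH\|_F^2\|P\|_F^2/n^2$. It is a $(\|P\|/n)$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration gives
$$\frac{\|QM+QH\Xi P\|_F}{\sqrt n}\ge\frac{\|QH\|_F\|P\|_F}{n}-2n^{-1/4}\|P\|,$$
except with probability $e^{-n^{3/2}/2}$. By a union bound, this holds for the whole family with probability tending to one.

For the selected triple, the matrix on the left is null, and is bounded with probability tending to one. So $QH\equiv0$, and then $QM\equiv0$. It follows that
$$I-Q^2=Q(MM^\top+HH^\top)Q\equiv0.$$
By the definition of $Q$, the matrix $MM^\top+HH^\top$ is null. Hence $H\equiv0$. ∎
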